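# Estimation and Control of Finite Markov Chains in Adversarial Environments: A Sharp Sensor Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many noisy sensors are needed for $m$ compromised sensors to do no more long-run harm than $m$ missing ones. The setting is a zero-sum game on a known controlled Markov chain with $d$ states, observed through $n$ conditionally independent sensors with finite alphabets. The attacker holds a fixed, unknown set of at most $m$ sensors. She knows the current state and the entire past, but not the current honest readings. If each sensor has a different output distribution in each state and $n\ge\max\{2m+1,\,m+d\}$, we construct a causal policy whose long-run average cost is at most the optimal cost for the honest sensors alone, with a worst-case initial state. For fixed $d$, each step requires a number of simulations of attack-free policies that is polynomial in $n$. The threshold is exact for identical noisy binary sensors: below it, the conclusion fails for some chain and some cost. The cost guarantee extends to arbitrary sensors when $n$ is replaced by the least number of sensors that separate two states. Without such a condition, it is undecidable whether the guarantee can be achieved for a given chain.

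**Index Terms**

Byzantine sensors, secure estimation, hidden Markov models, partially observed control, zero-sum games.

## I. Introduction

A sensor that fails silently deprives a decision maker of information. A sensor in hostile hands can also mislead it. Since an attacker can always stay silent, the best guarantee one can hope for is the performance attainable with the compromised sensors removed. It is natural to ask how much redundancy buys this guarantee.

Vamvoudakis, Hespanha, Sinopoli, and Mo [18] studied a single binary decision against an attacker who knows the true state but not the honest readings. For accurate sensors, they found that the error probability scales as if $2m$ sensors had been lost rather than $m$. They identified the extension to dynamical systems, including Markov chains, as the main question left open.

This paper treats finite Markov chains, with or without feedback, and any bounded cost. Repeated observation offers a chance to catch the attacker, but the decision maker never sees the state or its own cost. Its only evidence about one sensor comes from other sensors, which are noisy and may themselves be lying.

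Suppose that the chain has $d$ states and that each sensor has a different output distribution in each of them. We show that compromised sensors are, in the long run, no worse than missing ones whenever

$$n\ \ge\ \max\{2m+1,\ m+d\}. \tag{1}$$

In words, *the honest sensors should be a majority and at least as numerous as the states*.

Section III (Theorem 1) proves this with an explicit policy and a finite-time bound. The policy turns any family of attack-free designs into a secure one without enumerating attack sets. Section IV (Theorem 2) covers sensors that distinguish only some of the states, and gives the limiting value of the game.

Section V (Theorem 3) shows that (1) is necessary for identical noisy binary sensors, whatever their error probabilities, if the guarantee is to hold for all chains and costs. It also shows that no number of such sensors suffices if the attacker sees the current honest readings. The partial information structure of [18] is therefore essential. Finally, Theorem 4 shows that no algorithm decides the question for an individual chain with arbitrary sensors.

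### Related Work

Detection of a fixed hypothesis with Byzantine sensors is studied in [14, 16, 18]. For noiseless linear systems, the state can be recovered exactly when observability survives the removal of any $2m$ sensors [7, 9].

The closest result to ours is that of Mishra et al. [13]. Under the same observability condition, they attain the worst-case error of a Kalman filter with $m$ sensors removed, by selecting a set of sensors after examining a window of data. For independent states and identical binary sensors, the analogous condition is that any $n-2m$ sensors determine the law of the state. This requires $n\ge 2m+d-1$. Our threshold is strictly smaller whenever $m\ge2$ and $d\ge3$. For $m=10$ and $d=11$, it asks for 21 sensors instead of 30. Our policy is also causal and applies in closed loop.

Abrardo et al. [1, 2] numerically study fusion games for binary state sequences, with attackers that flip their readings at a chosen rate. Anilkumar et al. [5] characterize the functions of i.i.d. distributed observations that a decoder can recover unless it identifies a malicious user. Andersson and Dán [4] use Bayesian inference and probing to disable attacked sensors. These works do not give a sensor threshold for optimal performance on a hidden chain.

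Several of our tools have precedents. Unbiased estimates of an unobserved loss are used in universal filtering [19]. Cancelling noise with signed operations is familiar from quantum error mitigation [17], and Lemma 3 is in the spirit of Kruskal's uniqueness theorem [12]. Our attribution of cost to sensors combines the performance difference identity [11] with the hybrid argument of traitor tracing [6]. Related ideas appear in [3, 8]. Theorem 4 adapts an idea from [10]. The main new ingredient is an estimator that is unbiased when either of two groups of $d$ sensors is honest, even if the groups share only one sensor.

## II. Problem formulation

The state $X_t$ takes values in a set $\mathcal X$ with $d\ge2$ elements. At time $t$, sensor $i\in[n]:=\{1,\dots,n\}$ produces a reading in a finite set $\mathcal Y_i$ with law $W_i(\cdot\mid X_t)$. The *detector* receives reports $Z_t\in\mathcal Y:=\prod_i\mathcal Y_i$ and selects an action $U_t$ from a finite set. It incurs a cost $c(X_t,U_t)\in[0,1]$, which it does not observe. The next state is drawn with fresh randomness from $P(\cdot\mid X_t,U_t)$. Both players know the model. Estimation is the case where $P$ does not depend on the action and, for example, $c(x,u)=\mathbf 1\{u\ne x\}$.

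Before play begins, the *attacker* selects a set $S$ of at most $m$ sensors, where $1\le m<n$. With probability $1-p_{\rm attack}$ no attack takes place and $S=\emptyset$. In either case she also selects $X_1$. The *honest* sensors $H:=[n]\setminus S$ report their readings. The other reports are chosen by the attacker, who knows $X_t$ and everything that happened before time $t$.

Let $\mathcal F_t$ consist of this information together with the forged reports at time $t$. Our assumption is that, given $\mathcal F_t$, the honest readings at time $t$ are independent with laws $W_i(\cdot\mid X_t)$.

The detector selects a causal, possibly randomized policy $\mu$, and the attacker selects a policy $\delta$. They respectively minimize and maximize

$$\mathcal J_T(\mu,\delta):=\frac1T\,\mathrm E\sum_{t=1}^Tc(X_t,U_t).$$

Our benchmark is the attack-free problem. For $A\subset[n]$, let

$$J_L(A):=\min_\sigma\max_x\frac1L\,\mathrm E_\sigma\Big[\sum_{t=1}^Lc(X_t,U_t)\Bigm|X_1=x\Big],\qquad J(A):=\lim_{L\to\infty}J_L(A),$$

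where $\sigma$ ranges over randomized policies that use only the sensors in $A$, all of them honest. Concatenating policies shows that $LJ_L(A)$ is subadditive, so the limit exists and equals $\inf_LJ_L(A)$. Enlarging $A$ cannot increase either quantity.

Sensor $i$ *separates* two states $x,y$ if $W_i(\cdot\mid x)\ne W_i(\cdot\mid y)$. We set

$$\gamma:=\min_i\ \min_{x\ne y}\ \max_{F\subset\mathcal Y_i}\big(W_i(F\mid x)-W_i(F\mid y)\big),$$

so $\gamma>0$ means that every sensor separates every pair of states.

For $f:\mathcal Y\to\mathbb R$, let $E_i^xf$ be the function obtained by averaging the $i$th coordinate under $W_i(\cdot\mid x)$, and let $E_G^x:=\prod_{i\in G}E_i^x$. For every $G\subset H$ and every $\mathcal F_t$-measurable choice of $f$,

$$\mathrm E[f(Z_t)\mid\mathcal F_t]=\mathrm E\big[(E_G^{X_t}f)(Z_t)\mid\mathcal F_t\big]. \tag{2}$$

We call $\hat g:\mathcal Y\to\mathbb R$ *$G$-unbiased* for $g:\mathcal X\times\mathcal Y\to\mathbb R$ if

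$$E_G^x\,\hat g=E_G^x\,g(x,\cdot)\qquad\forall x\in\mathcal X. \tag{3}$$

If $G$ is honest, then (2) shows that the observable quantity $\hat g(Z_t)$ has the same conditional mean as $g(X_t,Z_t)$, whatever the attacker does.

## III. Explicit policy above the threshold

In this section $\gamma>0$, and a *committee* is a set of $d$ sensors. The policy rests on the following result, which is proved below.

**Lemma 1:** For any two intersecting committees $G,G'$, there is an explicit linear map $g\mapsto\hat g$ such that $\hat g$ is both $G$-unbiased and $G'$-unbiased for $g$, and

$$\|\hat g\|_\infty\le\kappa\|g\|_\infty,\qquad\kappa:=(3/\gamma)^{2d-1}.\qquad\square$$

We fix one such map for each unordered pair, including $G=G'$.

Fix a block length $L$. For each $A\subset[n]$, fix an $L$-step *nominal policy* $\sigma_A$ that uses only the sensors in $A$. It is defined on all sequences of reports and actions, and any randomization is drawn afresh at each step. Let $\bar J(H)$ be the largest attack-free expected average cost of $\sigma_A$, over all $A\supset H$ and all initial states. For optimal nominal policies, $\bar J(H)=J_L(H)$.

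For a horizon $T$ that is a multiple of $L$, the detector's *audit rule* is defined as follows.

1) *Actions.* The detector keeps an active set $A$, initially $[n]$. In each block of $L$ steps it runs $\sigma_A$ from the beginning.

2) *Charges.* Given the reports and actions before time $t$, let $Q_t(x,z)$ be the expected cost of $\sigma_A$ from time $t$ to the end of the block, if $X_t=x$, $Z_t=z$, and all later reports are honest. Define
$$D_{i,t}(x,\cdot):=E^x_{\{i+1,\dots,n\}}Q_t(x,\cdot)-E^x_{\{i,\dots,n\}}Q_t(x,\cdot),\qquad B_i(t):=\sum_{s\le t}D_{i,s}(X_s,Z_s). \tag{4}$$
The detector knows the function $D_{i,t}$, but not the accumulated charge $B_i(t)$.

3) *Audit.* For intersecting committees, let $b_i(G,G'):=\sum_{s\le t}\hat D_{i,s}(Z_s)$, using the map of Lemma 1 for that pair. The *spread* of $G$ is the maximum minus the minimum of $b_i(G,G')$ over all $G'$ that intersect $G$. The *vote* of sensor $j$ is $b_i(G,G)$, where $G$ has the least spread among the committees containing $j$. Let $\hat B_i(t)$ be a median of the $n$ votes.

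4) *Removal.* At the end of each block, every $i$ with $\hat B_i(t)>4\tau$ is permanently removed from $A$. Removed sensors still serve on committees.

The threshold in the last step is

$$\tau:=2\kappa\Lambda\sqrt{2T\ln(4NT)},\qquad N:=n^{2d}. \tag{5}$$

Here $\Lambda\ge1$ is any uniform bound on the change in $Q_t(x,z)$ caused by altering one coordinate of $z$. The choice $\Lambda=L$ is always valid.

**Theorem 1:** Suppose that $\gamma>0$. For every attack on a set $S$ whose complement satisfies $|H|>n/2$ and $|H|\ge d$, the audit rule achieves

$$\mathrm E\sum_{t=1}^Tc(X_t,U_t)\ \le\ T\bar J(H)+|S|\big(7\tau+(L+1)\Lambda\big)+1. \tag{6}$$

With probability at least $1-1/T$, no honest sensor is removed. Both conclusions hold, with $\Lambda=L$, for a version of the rule that replaces the computation of $Q_t$ by at most $(3n)^{2d}$ simulated runs of $\sigma_A$ per step, each of length at most $L$. □

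*1) Discussion:* The rule uses neither $m$ nor $p_{\rm attack}$, and the chain need not be ergodic. The rule does not try to identify $S$. A compromised sensor may remain active for as long as its reports do little accumulated damage.

Consider the sensors of [18], with error probability $p_{\rm err}$, observing a sequence of independent fair bits. For $n\ge2m+1$ and $n-m$ odd, the long-run error rate is at most that of a majority vote among $n-m$ honest sensors. This has order $p_{\rm err}^{(n+1-m)/2}$, compared with $p_{\rm err}^{(n+1-2m)/2}$ for the single decision in [18].

The constant $\kappa$ is exponential in $d$. The computational claim concerns the cost of security only: the nominal policies must be supplied, although at most $n+1$ of them are used in a run.

*2) Proof of Theorem 1:* We first construct the estimators. The idea is that, with signed weights, a noisy sensor can referee a duel between two states in which the true state never loses.

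*Proof of Lemma 1.* Given a sensor $i$ and states $x\neq y$, choose $F$ with $W_i(F\mid x)-W_i(F\mid y)\ge\gamma$ and let

$$\phi(z_i):=\frac{\mathbf 1\{z_i\in F\}-W_i(F\mid y)}{W_i(F\mid x)-W_i(F\mid y)}. \tag{7}$$

This function has mean 1 under $x$ and mean 0 under $y$, and $|\phi|\le1/\gamma$. A *duel* between $x$ and $y$, refereed by $i$, has two outcomes. We attach the operator $R:f\mapsto\phi\cdot E_i^xf$ to "$y$ loses", and the operator $I-R$ to "$x$ loses". The two operators add up to the identity, and

$$E_i^yR=0,\qquad E_i^x(I-R)=0. \tag{8}$$

Let $k:=|G\cap G'|\ge1$, and fix a set $\mathcal X_0$ of $d-k+1$ states. A knockout among $r$ states takes $r-1$ duels. We hold three knockouts, using each referee at most once.

- The $d-k$ sensors of $G\setminus G'$ referee a knockout among $\mathcal X_0$, with winner $\alpha$.
- The $d-k$ sensors of $G'\setminus G$ referee another knockout among $\mathcal X_0$, with winner $\alpha'$.
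- The $k$ sensors of $G\cap G'$ referee a final knockout among the at most $k+1$ states in $\{\alpha,\alpha'\}\cup(\mathcal X\setminus\mathcal X_0)$.

The possible sequences of outcomes are the leaves $\ell$ of a binary tree of depth at most $2d-1$. Let $w(\ell)$ be the final winner, and let $R_\ell$ be the product of the operators along the path. These operators act on different coordinates and hence commute. Merging sibling leaves repeatedly gives $\sum_\ell R_\ell=I$. Define

$$\hat g:=\sum_\ell R_\ell\,g(w(\ell),\cdot). \tag{9}$$

Every state $x\ne w(\ell)$ has lost a duel refereed in $G$, and also a duel refereed in $G'$. Indeed, it either lost in the final knockout or lost in both preliminary ones. By (8), $E_G^xR_\ell=0$ whenever $w(\ell)\ne x$. Therefore

$$E_G^x\hat g=\sum_\ell E_G^xR_\ell\,g(x,\cdot)=E_G^x\,g(x,\cdot),$$

and the same holds for $G'$. The norms of the two operators of a duel add up to at most $1+2/\gamma\le3/\gamma$, so $\sum_\ell\|R_\ell\|\le\kappa$. ■

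The next result shows that the detector need not know which committees are honest.

**Lemma 2:** Suppose that $|H|>n/2$ and $|H|\ge d$. If $|b_i(G,G')-B_i(t)|\le\tau$ for all intersecting committees with $G\subset H$, then $|\hat B_i(t)-B_i(t)|\le3\tau$. □

*Proof of Lemma 2.* An honest sensor $j$ belongs to some committee $G^*\subset H$, whose spread is at most $2\tau$. The committee $G$ that determines the vote of $j$ therefore has spread at most $2\tau$. Since $j\in G\cap G^*$,

$$|b_i(G,G)-B_i(t)|\le|b_i(G,G)-b_i(G,G^*)|+|b_i(G^*,G)-B_i(t)|\le3\tau.$$

More than half of the votes are thus within $3\tau$ of $B_i(t)$, and so is their median. ■

*Proof of Theorem 1.* Let $V_t(x):=E^x_{[n]}Q_t(x,\cdot)$. By the definition of $Q_t$,

$$Q_t(X_t,Z_t)=\mathrm E\big[c(X_t,U_t)+V_{t+1}(X_{t+1})\mid\mathcal F_t,Z_t\big],$$

where $V_{t+1}$ is read as zero at the last step of a block. By (4), $\sum_iD_{i,t}=Q_t-V_t$. Telescoping within each block gives

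$$\mathrm E\sum_{t=1}^Tc(X_t,U_t)=\mathrm E\sum_{t\text{ starts a block}}V_t(X_t)+\sum_{i=1}^n\mathrm E\,B_i(T). \tag{10}$$

The function $D_{i,t}$ is $\mathcal F_t$-measurable, is bounded by $\Lambda$, and satisfies $E_i^xD_{i,t}(x,\cdot)=0$. By (2), $B_i$ is a zero-mean martingale for every $i\in H$. By (2) and Lemma 1, so is $b_i(G,G')-B_i$, for every $i\in[n]$ and every intersecting pair with $G\subset H$.

There are at most $n^{2d-1}$ intersecting pairs, and hence at most $2N$ of these martingales. Their increments are bounded by $2\kappa\Lambda$. By the maximal Azuma–Hoeffding inequality, the event $\mathcal E$ that all of them stay in $[-\tau,\tau]$ up to time $T$ has probability at least

$$1-4N\exp\Big(-\frac{\tau^2}{8\kappa^2\Lambda^2T}\Big)=1-\frac1T.$$

On $\mathcal E$, Lemma 2 gives $|\hat B_i(t)-B_i(t)|\le3\tau$ for all $i$ and $t$. An honest sensor then always has $\hat B_i(t)\le4\tau$ and is never removed. Thus $A\supset H$ throughout, and the first term on the right of (10) is at most $T\bar J(H)+1$.

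Now let $i\in S$. At the start of the last block in which $i$ is active, either no time has elapsed or $\hat B_i\le4\tau$. On $\mathcal E$, this gives $B_i\le7\tau$ at that moment. The block adds at most $L\Lambda$. Afterwards $Q_t$ does not depend on $z_i$, so $D_{i,t}=0$. Outside $\mathcal E$, we have $B_i(T)\le T\Lambda$. Hence $\mathrm E\,B_i(T)\le7\tau+(L+1)\Lambda$. Honest sensors contribute zero to the last sum in (10), and (6) follows.

For the last assertion, expand each factor $I-R$ in (9). This writes $\hat D_{i,t}(Z_t)$ as a linear combination of at most $3^{2d-1}$ terms, with coefficients whose absolute values add up to at most $\kappa$. Each term is a difference of two averages of some $Q_t(x,\cdot)$ under known product laws. Replace each average by the cost of one freshly simulated run, which lies in $[0,L]$. The resulting estimate has the same conditional mean and is bounded by $\kappa L$, so the argument above applies with $\Lambda=L$. The number of runs per step is at most $2\cdot3^{2d-1}n^{2d}$. ■

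## IV. General sensors and the value of the game

### A. General case

A sensor may observe only one component of the state, in which case $\gamma=0$. Define the *sensing distance*

$$\Delta:=\min_{x\ne y}\big|\{i: \text{sensor } i\text{ separates }x,y\}\big|.$$

When $\gamma>0$ we have $\Delta=n$, so the following condition generalizes (1):

$$\Delta\ge\max\{2m+1,\ m+d\}. \tag{11}$$

**Theorem 2:** Suppose that (11) holds. There is a version of the audit rule that satisfies (6) for every attack with $|S|\le m$. In its threshold (5), $N=n4^n$ and $\kappa\ge1$ is a constant that depends only on $m$ and the sensors. □

No polynomial bound on computation is claimed here. We need the following replacement for Lemma 1, which is proved in the appendix.

**Lemma 3:** Let $G,G'\subset[n]$. Suppose that every pair of states is separated by at least $d$ sensors of $G$, at least $d$ sensors of $G'$, and at least one sensor of $G\cap G'$. Then there is a linear map $g\mapsto\hat g$ such that $\hat g$ is both $G$-unbiased and $G'$-unbiased for $g$. □

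*Proof of Theorem 2.* Take as committees all sets of $n-m$ sensors. By (11), any two of them satisfy the hypotheses of Lemma 3. There are at most $4^n$ pairs. Let $\kappa\ge1$ bound the norms of their linear maps.

Set $\hat B_i(t):=b_i(G,G)$, where $G$ has the least spread among all committees. Some committee $G^*$ is honest, and it intersects $G$. The inequality in the proof of Lemma 2 therefore gives an error of at most $3\tau$ on $\mathcal E$. The rest of the proof of (6) is unchanged. ■

### B. Approximate saddle-point

The attacker's *silent rule* selects a set $H$ of $n-m$ sensors that maximizes $J(H)$ and makes all other sensors report constants. It draws $X_1$ from a least favorable law for $J_T(H)$, or for $J_T([n])$ if no attack takes place. Such laws exist by the minimax theorem for finite games. Let

$$v^*:=(1-p_{\rm attack})\,J([n])+p_{\rm attack}\max_{|H|=n-m}J(H). \tag{12}$$

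**Corollary 1:** Under (11), there are a policy $\mu^*$, independent of $T$ and $p_{\rm attack}$, and numbers $\epsilon_T\to0$ with the following property. Against every attack with $|S|\le m$, the expected average cost of $\mu^*$ over $T$ steps is at most $J(H)+\epsilon_T$. Consequently, with $\delta^*$ denoting the silent rule,

$$\mathcal J_T(\mu^*,\delta)-\epsilon_T\ \le\ v^*\ \le\ \mathcal J_T(\mu,\delta^*)\qquad\forall\mu,\delta.$$

Thus $(\mu^*,\delta^*)$ is an $\epsilon_T$-saddle-point, and the value of the game converges to $v^*$. □

*Proof of Corollary 1.* Play in epochs $k=1,2,\dots$ of length $k^4$. In epoch $k$, restart the audit rule with $L=\Lambda=k$ and optimal nominal policies. The bound (6) holds conditionally on the earlier epochs. The expected average cost in epoch $k$ is therefore at most $J_k(H)+O(\sqrt{\ln (k+1)}/k)$, uniformly over attacks. Since $J_k(H)\to J(H)$, and each epoch is a vanishing fraction of the elapsed time, the upper bound follows.

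Against the silent rule, even a detector that is told $H$ pays at least $J_T(H)\ge J(H)$. This gives the lower bound. ■

### C. Positive transition probabilities

For chains that mix in one step, the total excess cost grows at most linearly in the number of compromised sensors and only logarithmically in $n$. The proof is in the appendix.

**Corollary 2:** Suppose that $\gamma>0$, that $P(x'\mid x,u)\ge\rho>0$ for all $x,x',u$, and that $T=L^2$. For suitable nominal policies, the audit rule satisfies

$$\mathrm E\sum_{t=1}^Tc(X_t,U_t)\le TJ(H)+C\,(|S|+1)\sqrt{T\ln(nT)}$$

whenever $|H|>n/2$ and $|H|\ge d$. The constant $C$ depends only on $d$, $\gamma$, and $\rho$. □

## V. Games below the threshold

### A. Necessity for binary sensors

In this subsection $\mathcal X=\{0,\dots,d-1\}$ and $h:=n-m$. The sensors are identical and binary, with $W_i(1\mid x)=q_x$, where the $q_x\in(0,1)$ are distinct but otherwise arbitrary.

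**Theorem 3:** Let $p_{\rm attack}=1$ and suppose that (1) fails. Then there exist a chain with i.i.d. states, a cost with two actions, an attack policy $\delta$, and $\eta>0$ such that

$$\mathcal J_T(\mu,\delta)\ge v^*+\eta\qquad\forall\mu,\ \forall T.$$

The same conclusion holds for every $n>m\ge1$ if the attacker may see the current honest readings. □

*Proof of Theorem 3.* Let the states, including $X_1$, be i.i.d. with law $\pi$. The actions are 0 and 1, and the only nonzero costs are $c(0,1)=a$ and $c(1,0)=b$. Then $v^*$ is the one-step Bayes risk with $h$ honest sensors. A joint law $p$ of the state and the reports has Bayes risk

$$r(p)=\sum_z\min\{a\,p(0,z),\ b\,p(1,z)\}.$$

For two laws $p,p'$ we have

$$r\big(\tfrac12p+\tfrac12p'\big)\ge\tfrac12r(p)+\tfrac12r(p'), \tag{13}$$

with strict inequality if they strictly favor opposite actions at some $z$.

The attacker tosses one fair coin at the outset to choose between two memoryless attacks, with laws $p$ and $p'$. If these have the same marginal on the reports, then the past reports are independent of the coin and of $(X_t,Z_t)$. The expected cost at every step is then at least the left side of (13). We consider three cases.

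1) *The case $n\le2m$.* Take $\pi$ uniform, $a=b=1$, and disjoint sets $H,H'$ of size $h$. Under $p$, the set $H$ is honest, the sensors of $H'$ simulate readings of an independent draw from $\pi$, and all others report 0. Under $p'$, the roles of $H$ and $H'$ are exchanged. The report marginals agree and $r(p)=r(p')=v^*$. The two laws favor opposite actions when $H$ reports only ones and $H'$ only zeros, so (13) is strict.

2) *The case $h<d$.* Fix a set $K$ of $h-1$ sensors and two further sensors $j,j'$. All others report 0 and are omitted from the notation. Let $\pi_0=\varepsilon$ and $\pi_x=(1-\varepsilon)/(d-1)$ for $x\geq1$. By Lagrange interpolation, there are numbers $\lambda_1,\dots,\lambda_h$ with $f(q_0)=\sum_{x=1}^h\lambda_xf(q_x)$ for every polynomial $f$ of degree less than $h$. Put $\lambda_x=0$ for $x>h$, and define
$$\tilde q_0:=q_1,\qquad\tilde q_x:=q_x-\frac{\varepsilon\lambda_x(q_1-q_0)}{\pi_x}\quad(x\ge1).$$
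For small $\varepsilon$ these are probabilities. Under $p$, the set $K\cup\{j\}$ is honest and $j'$ reports 1 with probability $\tilde q_{X_t}$. Under $p'$, the roles of $j$ and $j'$ are exchanged.

   The probability of a given $z_K$ in state $x$ is $f(q_x)$ for a polynomial $f$ of degree $h-1$. Under $p$, the probabilities of the reports $(z_K,0,1)$ and $(z_K,1,0)$ differ by
$$\sum_x\pi_xf(q_x)(\tilde q_x-q_x)=0.$$
The report marginals of $p$ and $p'$ therefore agree.

   Set $b=b'\varepsilon/\pi_1$, so that $v^*/\varepsilon$ does not depend on $\varepsilon$. The conditional laws $p(\cdot\mid0)$ and $p'(\cdot\mid0)$ do not depend on $\varepsilon$ either. As $\varepsilon\to0$, both $p(\cdot\mid1)$ and $p'(\cdot\mid1)$ converge to the law $\omega$ of $h+1$ honest readings in state 1. In this limit the forged report has the same law in states 0 and 1, so $r(p)/\varepsilon$ and $r(p')/\varepsilon$ converge to $v^*/\varepsilon$.

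   At $z^*=(0,\dots,0,1,0)$ we have
$$\frac{p(z^*\mid0)}{p'(z^*\mid0)}=\frac{q_0(1-q_1)}{q_1(1-q_0)}\ne1.$$
Choose $a,b'\in(0,1]$ so that $b'\omega(z^*)$ lies strictly between $a\,p(z^*\mid0)$ and $a\,p'(z^*\mid0)$. Then (13), divided by $\varepsilon$, remains strict in the limit. For small $\varepsilon$, its left side exceeds $v^*$ and $b\le1$.

3) *An attacker who sees the honest readings.* Take $\pi$ uniform and $K,j,j'$ as above. Under $p$, the report of $j'$ is drawn from the conditional law of an honest reading given the readings of $K$. Under $p'$, the roles of $j$ and $j'$ are exchanged. The report marginals agree. The forged report adds no information, so $r(p)=r(p')=v^*$. The posterior odds of states 0 and 1 at $z^*$ differ under $p$ and $p'$, so a suitable ratio $a/b$ makes (13) strict. ■

With two more states than case 2 requires, repeated observation can be entirely useless. The following result is proved in the appendix.

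**Proposition 1:** Suppose that $d\ge h+3$, $q_0=p_{\rm err}$, and $q_1=1-p_{\rm err}$. Let $v_{\rm static}$ be the value of the one-shot game of [18] with equiprobable states and the same $n,m,p_{\rm err},p_{\rm attack}$. Let the states be i.i.d., with probability $\varepsilon/2$ on each of 0 and 1 and the remainder spread uniformly. Take actions $u\in\{0,1\}$ and $c(x,u)=\mathbf 1\{x\in\{0,1\},\,u\ne x\}$. For all sufficiently small $\varepsilon>0$, the value of the dynamic game converges to $\varepsilon v_{\rm static}$. □

### B. Individual chains

Theorem 3 concerns guarantees that hold for all chains. One might hope for an exact test for a given chain, like the observability test for linear systems [7, 9]. For arbitrary sensors there is none.

**Theorem 4:** There is a family of estimation games with rational data, $n=3$, $m=1$, $p_{\rm attack}=1$, and $v^*=0$, in which the limiting value is always either $0$ or $1/2$, and no algorithm decides which. □

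*Proof of Theorem 4.* Let $a(w)$ be the probability that a given probabilistic finite automaton with rational transition probabilities accepts the word $w\in\Sigma^*$. It is undecidable whether $a(w)>1/2$ for some $w$ [15].

The state of our chain contains a constant bit $\theta$, and the cost is $\mathbf 1\{u\ne\theta\}$. Sensors 1 and 3 display $\theta$ at all times, so $v^*=0$. The rest of the chain repeats the following round.

1) Sensor 2 displays uniform symbols from $\Sigma\cup\{\#\}$ until $\#$ appears. The resulting word $w$ drives a fresh hidden run of the automaton.

2) A fair bit $\beta_\theta$ is drawn and stored in the state. A second fair bit $\beta_{1-\theta}$ is drawn now only if the run rejected. Sensors 1 and 3 display independent guesses, each equal to $\beta_\theta$ with probability $3/4$.

3) The second bit is drawn if necessary, and sensor 2 displays $(\beta_0,\beta_1)$.

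Suppose that $a(w)\le1/2$ for all $w$. The attacker starts at the beginning of a round and selects $(\theta,S)=(0,\{3\})$ or $(1,\{1\})$ with equal probabilities. Her sensor displays $1-\theta$. After an accepting run she guesses at random. After a rejecting run she reports $\beta_{1-\theta}$ with probability $\frac12+\frac1{4(1-a(w))}\le1$, and its complement otherwise. Given $w$, her guess equals $\beta_{1-\theta}$ with probability $3/4$.

In both scenarios, sensor 1 displays 0 and predicts $\beta_0$, while sensor 3 displays 1 and predicts $\beta_1$. Their errors have probability $1/4$ and are independent of each other and of $(w,\beta_0,\beta_1)$. The reports are thus independent of $\theta$, and the value is $1/2$.

Suppose instead that $a(w)>1/2$ for some $w$. If sensors 1 and 3 initially display the same value, it is $\theta$. Otherwise sensor 2 is honest. On complete rounds with word $w$, the honest one of sensors 1 and 3 predicts its bit with probability $3/4$. Conditionally on earlier rounds, the liar predicts $\beta_{1-\theta}$ with probability at most $1-a(w)/2<3/4$. Such rounds have positive frequency. By the Azuma–Hoeffding inequality, trusting the sensor with the better record gives an error probability that tends to zero uniformly over attacks. ■

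## VI. Conclusions and future work

For finite controlled Markov chains and an attacker who cannot see the current honest readings, a sensing distance of $\max\{2m+1,m+d\}$ makes a fixed set of $m$ compromised sensors no worse in the long run than $m$ missing ones. For identical noisy binary sensors, no smaller number works for all chains and costs. Below the threshold the static game of [18] can reappear in full, and for arbitrary sensors the limiting value cannot be computed.

We have not determined the optimal dependence of the excess cost on $d$, $\gamma$, and $T$. Continuous state spaces and imperfectly known sensor models are also left open.

## Appendix

*Proof of Lemma 3.* Let $K:=G\cap G'$, $C:=G\setminus G'$, and $C':=G'\setminus G$. Fix the coordinates outside $G\cup G'$. For a set $F$ of sensors, regard the joint law of their readings in state $x$ as a vector $w_F(x)$. We use the following fact.

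$(\ast)$ If every two states of $M\subset\mathcal X$ are separated by at least $|M|-1$ sensors of $F$, then the vectors $w_F(x)$, $x\in M$, are linearly independent.

To see this, fix $x\in M$. Greedily assign to each other $y\in M$ a distinct sensor that separates it from $x$. The product of the corresponding functions (7) has mean 1 under $x$ and mean 0 under every other state of $M$.

The conditions (3) for $G$ and $G'$ form a finite linear system for $\hat g$. It is solvable if every linear relation among its left sides also holds among its right sides. It therefore suffices to show that any identity

$$\sum_xw_K(x)\otimes w_C(x)\otimes v_x=\sum_xw_K(x)\otimes v'_x\otimes w_{C'}(x), \tag{14}$$

with arbitrary real vectors $v_x,v'_x$, holds term by term. The least-norm solution is then linear in $g$.

Fix $x_0$. Join each state $x\ne x_0$ to the sensors of $K$ that separate it from $x_0$, and take a maximum matching, of size $r$. Let $M$ consist of $x_0$ and the unmatched states, so $|M|=d-r$. By maximality, each unmatched sensor of $K$ has the same law in all states of $M$. Two states of $M$ are thus separated by at most $r$ sensors of $K$, and hence by at least $d-r$ sensors in each of $C$ and $C'$.

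The matching gives a function of $z_K$ with mean 1 under $x_0$ and mean 0 outside $M$. By $(\ast)$, there is a function of $z_C$ with mean 1 under $x_0$ and mean 0 on $M\setminus\{x_0\}$. Applying both functions to (14) yields

$$v_{x_0}\in\operatorname{span}\{w_{C'}(x):x\in M\}. \tag{15}$$

Let $y\in M\setminus\{x_0\}$. Some sensor of $K$ separates $y$ from $x_0$, and it must be matched, say to $y'$. Reassigning it to $y$ gives another maximum matching with the same sensors. So (15) also holds with $M':=(M\setminus\{y\})\cup\{y'\}$ in place of $M$.

Each unmatched sensor of $K$ has the same law throughout $M\cup M'$, a set of $d-r+1$ states. Any two of these states are separated by at least $d-r$ sensors of $C'$, so their vectors $w_{C'}(x)$ are linearly independent by $(\ast)$. Comparing the two expansions of $v_{x_0}$ shows that the coefficient of $w_{C'}(y)$ in (15) is zero.

Since $y$ and $x_0$ were arbitrary, $v_x=a_xw_{C'}(x)$ for some scalars $a_x$. By symmetry, $v'_x=a'_xw_C(x)$. Now (14) reads $\sum_x(a_x-a'_x)w_{G\cup G'}(x)=0$, and $(\ast)$ gives $a_x=a'_x$ for all $x$. ■

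*Proof of Corollary 2.* Fix $A$. Let $F_s(\pi)$ be the optimal attack-free total cost over $s$ steps when the first state has law $\pi$. This function is concave. Denote its extreme values by $F_s^-$ and $F_s^+$.

After one step, the predicted law has all entries at least $\rho$. It is therefore a mixture that gives weight $\rho$ to a maximizer of $F_{s-1}$. Dynamic programming and concavity give

$$F_s^+-F_s^-\le1+(1-\rho)(F_{s-1}^+-F_{s-1}^-),$$

so $F_s^+-F_s^-\le1/\rho$ for all $s$.

Let $\sigma_A$ be the dynamic programming policy started from the uniform law, with an arbitrary posterior after any report of probability zero. Each of its predicted laws $\pi$ has entries at least $\rho$. Its remaining cost $V(x)$ over $s$ steps from true state $x$ satisfies $V(x)\ge F_s^-$ and $\sum_x\pi_xV(x)\le F_s^+$. Hence

$$F_s^-\le V(x)\le F_s^-+\rho^{-2},$$

and we may take $\Lambda=1+\rho^{-2}$.

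Under any policy, each block of $L$ steps has expected cost at least $F_L^-$, so $F_L^-\le LJ(A)$. It follows that $\bar J(H)\le J(H)+\rho^{-2}/L$. Substituting this and $L=\sqrt T$ into (6) proves the claim. ■

*Proof of Proposition 1.* By using its optimal one-shot mixed policy afresh at each step, the detector pays at most $\varepsilon v_{\rm static}$ at every $t\ge2$.

For the reverse bound, the attacker chooses $S$ uniformly among sets of size $m$. In state $y\in\{0,1\}$ she draws the number of ones from her optimal one-shot policy and places them uniformly in $S$. Call the resulting law $\nu_y$.

Lagrange interpolation at $q_2,\dots,q_{h+2}$ gives numbers $\lambda_{xy}$ with $w_H(y)=\sum_{x\ge2}\lambda_{xy}w_H(x)$, because the entries of $w_H(x)$ are polynomials of degree $h$ in $q_x$. Let $\pi$ be the law of the state. In state $x\ge2$ she uses

$$\nu_x:=w_S(x)-\frac{\varepsilon}{2\pi_x}\sum_{y\in\{0,1\}}\lambda_{xy}\big(\nu_y-w_S(y)\big),$$

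which is a probability vector for small $\varepsilon$. Substitution gives

$$\sum_x\pi_x\,w_H(x)\otimes\nu_x=\sum_x\pi_x\,w_H(x)\otimes w_S(x).$$

The reports therefore have exactly their attack-free law, so the past reveals neither $S$ nor whether an attack took place. Given $X_t\in\{0,1\}$, the number of ones in $Z_t$ is a sufficient statistic, and the detector faces the optimal one-shot attack. It pays at least $\varepsilon v_{\rm static}$ at every step. ■
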